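\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Ph}{\overline{\Phi}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}
\title{The Price of Rate Compatibility on the Gaussian Channel with Numerous Power-Constrained Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-compatible sphere-packing (RCSP) analysis treats every member of a nested code family as if it had been designed for its own length. We show that on the AWGN channel, when every member must obey the power constraint, this premise fails once the transmissions are numerous, and we determine the loss.

Consider $k\to\infty$ message nats, ACK/NACK feedback, at most $m$ transmissions where $m\ge(\ln k)^3$, and a per-codeword power constraint at each decoding time. The least expected latency of zero-error incremental redundancy with ideal error detection is $k/C+(1+o(1))(c_1k^{1/6}+c_2\sqrt{k}/m)$. We identify both constants, $c_1>0$ by a variational formula. We likewise obtain the exact second-order term of variable-length stop-feedback codes with fixed error probability under this constraint. Earlier bounds allowed any order between $1$ and $\sqrt k$. Full feedback reduces the loss to $O(\ln^2k)$.

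We also consider $m$ lengths with step size $I$ whose rates lie in a fixed interval strictly between the critical rate and capacity. At its worst length, the best family exceeds the sphere-packing error probability by the factor $\exp\Theta(\min\{m,(mI)^{1/3}\})$, up to powers of $k$.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}
Incremental redundancy sends longer and longer prefixes of a codeword until the receiver acknowledges. The RCSP analysis \cite{CSW,WCW,CWSW} predicts its performance by assuming that the prefixes of each length perfectly pack the sphere allowed by the power constraint. Chen, Divsalar and Wesel \cite{CDW} carried the analysis to numerous transmissions. They found that one-symbol increments come very close to capacity, and they compared the result with the Schalkwijk--Kailath scheme, which needs full feedback. The existence of a suitable code family is an assumption in that work.

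To first order, rate compatibility is free. Rateless Gaussian codes can achieve capacity at each of their lengths \cite{ETW}, and nested linear codes can meet the asymptotic Gilbert--Varshamov bound at several lengths together \cite{Huang}.

Finer results concern the largest message set $M^*$ with expected latency $N$ and error probability $\epsilon\in(0,1)$. Polyanskiy, Poor and Verd\'u \cite{PPV11} showed for discrete memoryless channels that stop feedback gives
\begin{equation}\label{eq:known}
\frac{NC}{1-\epsilon}-\ln N-O(1)\le\ln M^*\le\frac{NC}{1-\epsilon}+O(1).
\end{equation}
Yavas \cite{Yavas26} recently found the logarithmic term with full feedback, for discrete channels whose output laws have finite mutual divergences. Truong and Tan \cite{TT} proved \eqref{eq:known} for the AWGN channel when only the expected energy is constrained.

In the RCSP picture the power constraint applies at every decoding time. Yavas, Kostina and Effros \cite{YKE} formalized this as a nested maximal power constraint. With unlimited decoding times they achieved $NC/(1-\epsilon)-O(\sqrt N)$, against the converse in \eqref{eq:known}. They asked whether their larger backoffs come from the constraints or from the construction. To our knowledge the true order has remained open.

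\subsection{Main Contribution}
Under the nested constraint the backoff has order $N^{1/6}$, and we determine its constant. Theorem~\ref{thm:latency} gives the optimal latency whenever at least $(\ln k)^3$ transmissions are allowed, where $k=\ln M$. It covers stop-feedback codes and the zero-error scheme of \cite{CDW}, and its converse applies to all codebooks. Theorem~\ref{thm:error} shows how closely one family with equally spaced lengths can follow the sphere-packing bound above the critical rate. Theorem~\ref{thm:full} shows that full feedback removes the polynomial latency loss.

The cause of the loss is simple. Near-optimal codes must produce outputs that resemble white noise, so the energy of a codeword must fluctuate like a random walk. The power constraint keeps this walk on one side of a wall. Staying at distance $w$ from the wall wastes about $w$ nats. Confining the walk to width $w$ for $T$ symbols is visible at the output and costs about $T/w^2$ nats. The best compromise costs $T^{1/3}$, and the decoding time is uncertain over $T\approx\sqrt k$ symbols.

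Several ingredients come from earlier work. This cube-root balance and the Airy function are familiar for random walks held against a wall \cite{FS,ISV}. Running energy constraints were studied at the level of capacity in \cite{JA}. Our converses use an auxiliary output law, as in the meta-converse of \cite{PPV10}. Threshold decoding and stopping at time zero are from \cite{PPV11}, and codewords built from spherical blocks appear in \cite{YKE}. The $\sqrt k/m$ term is a point-density calculation from quantization theory \cite{GN}; see \cite{VRDW} for numerical optimization of decoding times.

\section{Problem Statement}
The channel is $Y_t=x_t+Z_t$ with $Z_t$ i.i.d.\ $\Nor(0,1)$, and the SNR $\eta>0$ is fixed. The message $W$ is uniform on $M=e^k$ values. Put
\[
C=\tfrac12\ln(1+\eta),\qquad V=\frac{\eta(\eta+2)}{2(1+\eta)^2},\qquad \sigma=\sqrt{kV/C^3}.
\]
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Ph=1-\Phi$.

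The \emph{reserve} of a codeword at time $n$ is $B_n=n\eta-\sum_{t\le n}x_t^2$. A \emph{rate-compatible family} consists of deterministic decoding times $0=N_0<N_1<N_2<\cdots$ and $M$ codewords, each of which satisfies
\begin{equation}\label{eq:power}
B_{N_i}\ge0\quad\text{for all } i.
\end{equation}
At most $m$ decoding times may be positive, and $m=\infty$ means no limit.

An ACK/NACK code adds a stopping time $\tau\in\{N_0,N_1,\dots\}$ and a decision $g_\tau(U,Y^\tau)$, whose error probability is $P_e$. Here $U$ is common randomness, on which the codewords may depend. They do not depend on the channel outputs. We study three optimal latencies.
\begin{itemize}
\item $L_{\mathrm R}$ is the infimum of $\E\tau$ subject to $P_e\le\epsilon$, when $\tau$ is a stopping time of $(U,Y^n)$. These are the stop-feedback codes of \cite{YKE}.
\item $L_{\mathrm T}$ is the same infimum when $\tau$ is a stopping time of $(U,W,Y^n)$. This permits ideal error detection.
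\item $L_0$ belongs to the zero-error scheme of \cite{CDW}. There $\tau$ is the first positive decoding time at which the decision is correct, or the last decoding time if there is none. A failed round is repeated from scratch, so $L_0$ is the infimum of $\E\tau/(1-P_e)$.
\end{itemize}

\section{Main Results}
All proofs are in the Appendix.

\subsection{Expected Latency: $m$ Transmissions}
The constant in the main theorem comes from a Gaussian model of the reserve. Let $\nu=1-\eta^2/(1+\eta)^2$. For a path $b=(b_0,\dots,b_K)\in[0,\infty)^{K+1}$, let $G_b$ be the law of $K$ independent variables $\Nor(b_{j-1}-b_j,\nu)$. Let $G_\mu=\int G_b\,d\mu(b)$, and let $G$ be the standard Gaussian law on $\mathbb R^K$. For $\theta>0$ define
\begin{equation}\label{eq:FK}
F_K(\theta)=\inf_\mu\Big\{D(G_\mu\|G)+\theta\,\E_\mu\sum_jb_j\Big\},
\end{equation}
where $\mu$ ranges over laws of nonnegative paths with $b_0=b_K=0$. The divergence measures how visible the confinement is, and the sum measures unused energy. Concatenating independent paths shows that $F_K$ is subadditive in $K$. Set
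\[
f(\theta)=\lim_{K\to\infty}\frac{F_K(\theta)}K=\inf_K\frac{F_K(\theta)}K,\qquad
\kappa=\sup_{\theta>0}\frac{f(\theta)}{\theta^{2/3}},\qquad
J=\int_{-\infty}^{\infty}\Ph(u)^{1/3}\phi(u)^{2/3}du\approx1.22 .
\]

\begin{lemma}\label{lem:kappa}
Let $\kappa_0=2^{-1/3}|\mathsf a_1|\approx1.856$, where $\mathsf a_1$ is the first zero of the Airy function. Then $0<\kappa\le\kappa_0\big(\eta/(1+\eta)\big)^{2/3}$ for every $\eta>0$, and $\kappa\to\kappa_0$ as $\eta\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:latency}
Fix $\eta>0$ and $\epsilon\in(0,1)$. Let $k\to\infty$ with $(\ln k)^3\le m\le\infty$, and put
\begin{equation}\label{eq:Delta}
\Delta=\kappa J\Big(\frac\sigma2\Big)^{1/3}+\sqrt{2\pi}\,\frac{C\sigma}{m}.
\end{equation}
Under \eqref{eq:power},
\[
CL_0=k+(1+o(1))\Delta,
\]
and both $CL_{\mathrm R}$ and $CL_{\mathrm T}$ equal $(1-\epsilon)\big[k+(1+o(1))\Delta\big]$. These values are achieved by codes with $B_n\ge0$ at every $n$.
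\end{theorem}

Taking $m=\infty$ and solving for $k$ closes the gap left in \cite{YKE}.

\begin{corollary}\label{cor:vlsf}
Fix $\eta>0$ and $\epsilon\in(0,1)$. Stop-feedback codes with unlimited decoding times, expected latency at most $N$ and constraint \eqref{eq:power} have
\[
\ln M^*=\frac{NC}{1-\epsilon}-(\kappa J+o(1))\left(\frac{NV}{4(1-\epsilon)C^2}\right)^{1/6}.
\]
\end{corollary}

\subsection{Error Probabilities: $m$ Transmissions}
Let $\Esp(R)$ be the sphere-packing exponent and $R_{\rm cr}$ the critical rate \cite{Shannon59,Gallager}. For $R_{\rm cr}<R<C$, the best code of a single length $n$ has error probability $e^{-n\Esp(R)}$ up to a power of $n$. Let $P_i$ be the average maximum-likelihood error probability of the length-$N_i$ member of a family.

\begin{theorem}\label{thm:error}
Fix $\eta>0$ and $R_{\rm cr}<R_-<R_+<C$. There are $c,c'>0$ such that the following holds for all large $k$. Let $N_i=N_1+(i-1)I$ and $k/N_i\in[R_-,R_+]$ for $1\le i\le m$, and put $\Psi=\min\{m,(mI)^{1/3}\}$. Then
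\[
c\Psi-c'\ln k\le\inf\max_{1\le i\le m}\ln\frac{P_i}{e^{-N_i\Esp(k/N_i)}}\le c'(\Psi+\ln k),
\]
where the infimum is over rate-compatible families with these decoding times. The lower bound holds even if \eqref{eq:power} is required only on average over the codebook.
\end{theorem}

\section{Application to RCSP}

\subsection{The Optimistic Sphere-Packing Prediction}
The optimistic model in \cite{CDW} fails at length $n$ with probability $\Pr\big(\chi_n^2>n(1+\eta)M^{-2/n}\big)$. Summing these probabilities with the Berry--Esseen theorem gives a latency of at most $k/C+O(\ln k)$ for one-symbol increments. By Theorem~\ref{thm:latency}, no family obeying \eqref{eq:power} attains this when $k$ is large. The two terms of \eqref{eq:Delta} balance at $m\asymp k^{1/3}$. That many transmissions are therefore necessary and sufficient for a backoff of the optimal order.

Theorem~\ref{thm:error} tests the premise of RCSP directly. With $O(\ln k)$ transmissions, one family is within a polynomial factor of the best code at each of its lengths. With one-symbol increments across a fixed range of rates, every family loses a factor $\exp(\Omega(k^{1/3}))$ at some length.

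These statements are asymptotic and do not conflict with the good agreement seen for short codes \cite{WCW}. For $64$ bits at $2$ dB, the first term of \eqref{eq:Delta} is at most about $3$ nats, which is comparable to $\ln k$.

\subsection{Comparison with Full Feedback}
A transmitter that sees the outputs can anticipate the decoding time and empty its reserve at that moment.

\begin{theorem}\label{thm:full}
Fix $\eta>0$ and $\epsilon\in(0,1)$. Suppose that the inputs may depend on past outputs and that the receiver may stop at any time. Then there is a code with common randomness such that $B_n\ge0$ for all $n$ on every sample path, $P_e\le\epsilon$, and $C\,\E\tau\le(1-\epsilon)k+O(\ln^2k)$.
\end{theorem}

Under \eqref{eq:power}, ACK/NACK feedback and full feedback thus differ by order $k^{1/6}$ in latency.

\section{Conclusions}
On the AWGN channel with a per-codeword power constraint at every decoding time, rate compatibility costs $(\kappa J+o(1))(\sigma/2)^{1/3}$ nats even with unlimited ACK/NACK transmissions. The cost becomes at most polylogarithmic if the constraint is relaxed to expected energy or if the feedback is full. We have not found a closed form for $\kappa$ at finite SNR, a rate for the $o(1)$ terms, or the sharp constant in Theorem~\ref{thm:error}.

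\section*{Appendix}

\subsection*{A. Preliminaries}
An event is \emph{negligible} if its probability is $O(k^{-c})$ for every $c$. The letter $c$ denotes positive constants that may change from line to line. Let $P_x$ be the output law given $x$, let $Q$ be the i.i.d.\ $\Nor(0,1+\eta)$ law, and let $\lambda=1/(2+2\eta)$. Then
\begin{equation}\label{eq:info}
i_n:=\ln\frac{dP_x}{dQ}(Y^n)=nC-\lambda B_n+S_n,\qquad S_n=\lambda\sum_{t\le n}\big(2x_tZ_t-\eta(Z_t^2-1)\big).
\end{equation}
We use three standard facts.

\emph{(F1)} Let $S$ be an increment of $S_n$ over $\ell$ symbols of total energy $\mathcal E$. By rotating $x$, it has the law of a sum of $\ell$ i.i.d.\ terms. Its variance is $4\lambda^2\mathcal E+2\lambda^2\eta^2\ell$, and Chernoff's bound gives $\Pr(|S|>y)\le4\exp(-c\min\{y,y^2/(\ell+\mathcal E)\})$. If $\ell$ and $\mathcal E/\eta$ are both $k/C+O(\sqrt k\ln^2k)$, the Berry--Esseen theorem gives
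\[
\sup_y\big|\Pr(S<y)-\Phi(y/(C\sigma))\big|=O(k^{-1/2}\ln^2k).
\]

\emph{(F2)} For a block of $\ell$ outputs $Y$, put
\[
\xi=\frac{\|Y\|^2-\ell(1+\eta)}{(1+\eta)\sqrt{2\ell}}.
\]
Its law depends on the input only through the energy of the block. Write that energy as $\ell\eta+\beta(1+\eta)\sqrt{2\ell}$. As $\ell\to\infty$, the density of $\xi$ converges to that of $\Nor(\beta,\nu)$, in supremum norm and in $L^1$, uniformly for bounded $\beta$. Under $Q$ the limit is $\Nor(0,1)$. This follows from the central limit theorem and Fourier inversion, since the characteristic functions are bounded in modulus by $(1+ct^2/\ell)^{-\ell/4}$.

\emph{(F3)} Let $X$ be uniform on the sphere of energy $\mathcal E$ in $\mathbb R^\ell$, and let $d_j=\sum_{t\le j}X_t^2-j\mathcal E/\ell$. Every vector has a cyclic shift for which all $d_j\le0$, so this event has probability at least $1/\ell$. Writing $X=\sqrt{\mathcal E}\,\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian gives
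\[
d_j=\frac{\mathcal E}{\|\zeta\|^2}\Big[\sum_{t\le j}(\zeta_t^2-1)-\frac j\ell\sum_{t\le\ell}(\zeta_t^2-1)\Big].
\]
If $\ell\to\infty$ and $\mathcal E/\ell\to\eta$, then $d_j/((1+\eta)\sqrt{2\ell})$ converges as a process to $\eta/(1+\eta)$ times a Brownian bridge. The limit leaves $[-\varrho,\varrho]$ with probability at most $2e^{-2\varrho^2}$.

The next lemma extends to mismatched radii a bound known for $t=1$ \cite{PPV10,ML}.

\begin{lemma}\label{lem:sphere}
Let $p,t>0$ and let $X$ be uniform on the sphere of energy $\ell pt$ in $\mathbb R^\ell$. The density of $X+Z$ is at most
$c\sqrt{t(1+p)}\,e^{\ell(t-1-\ln t)/2}$
times the i.i.d.\ $\Nor(0,1+p)$ density, where $c$ is absolute.
\end{lemma}
\begin{IEEEproof}
Put $a=\ell/2$ and $z=at(1+p)$. Both laws are spherically symmetric, and both squared norms are mixtures of $\chi^2_{\ell+2j}$, $j\ge0$. The first mixing law is Poisson with mean $apt$. The second has masses $\frac{\Gamma(a+j)}{\Gamma(a)j!}\,p^j(1+p)^{-a-j}$. The ratio of the masses is $e^{-apt}\Gamma(a)(1+p)^az^j/\Gamma(a+j)$. Stirling's formula gives $\sup_zz^{v-1/2}e^{-z}\le c\,\Gamma(v)$ and $\Gamma(v)\le c\,v^{v-1/2}e^{-v}$ for $v\ge1/2$. Use the first with $v=a+j$ and the second with $v=a$.
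\end{IEEEproof}

The converse needs a dual form of \eqref{eq:FK} that holds for each path separately.

\begin{lemma}\label{lem:test}
For all $\theta,\delta>0$ there are an integer $K$, weights $\omega_0,\dots,\omega_K>0$ with $\sum_j\omega_j<\theta K$, and a bounded continuous $h$ on $\mathbb R^K$ with $\E_Ge^h=1$, such that
\[
\E_{G_b}h+\sum_j\omega_jb_j\ge K(f(\theta)-\delta)\quad\text{for every } b\in[0,\infty)^{K+1}.
\]
\end{lemma}
\begin{IEEEproof}
For $\theta'<\theta$ we have $f(\theta')\ge(\theta'/\theta)f(\theta)$, so we can fix $\theta'<\theta$ with $f(\theta')>f(\theta)-\delta$. Let $\omega_0=\omega_K=\theta'+K^{3/4}$ and $\omega_j=\theta'$ otherwise, and write $\omega(b)=\sum_j\omega_jb_j$. Let $D_0=D(\Nor(0,\nu)\|\Nor(0,1))$, so that $f\le F_1=D_0$.

The set $\mathcal S=\{b\ge0:\omega(b)\le KD_0\}$ is compact. By lower semicontinuity, some law $\mu$ on $\mathcal S$ minimizes $D(G_\mu\|G)+\E_\mu\omega$. Call the minimum $F$. Adding a zero at each end of the path makes $\mu$ admissible for $F_{K+2}(\theta')$. By the chain rule and convexity, this raises the divergence by at most $2D_0+\E(b_0^2+b_K^2)/2=O(\sqrt K)$. Hence $F\ge Kf(\theta')-O(\sqrt K)$.

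Let $g=\ln(dG_\mu/dG)$. Take $b\in\mathcal S$ and replace $\mu$ by $(1-t)\mu+t\delta_b$. The objective becomes
\[
(1-t)F+t\big(\E_{G_b}g+\omega(b)\big)+D\big((1-t)G_\mu+tG_b\,\|\,G_\mu\big).
\]
The last term is at most $t^2\chi^2(G_b\|G_\mu)=O(t^2)$. Minimality therefore gives $\E_{G_b}g+\omega(b)\ge F$.

Set $h=\ln((1+e^g)/2)\ge\max\{g,0\}-\ln2$. It is bounded because $\nu<1$ and $\mathcal S$ is compact. The quantity $\E_{G_b}h+\omega(b)$ is at least $F-\ln2$ on $\mathcal S$ and at least $KD_0-\ln2$ elsewhere. Take $K$ large.
\end{IEEEproof}

\subsection*{B. Proof of Lemma \ref{lem:kappa}}
We use the inequality $D(P\|G)\ge\E_Ph-\ln\E_Ge^h$, and the superadditivity of divergence from a product law.

\emph{Positivity.} Let $d=e^{-\nu/2}-e^{-1/2}>0$. Under $G_\mu$ the $j$th coordinate has $\E\cos\xi_j\ge e^{-\nu/2}-\E(b_{j-1}+b_j)$. Take $h=d\cos\xi_j$ and apply Hoeffding's lemma. The divergence of this coordinate is at least $d^2/2-d\,\E(b_{j-1}+b_j)$. Summing over $j$ gives $f(2d)\ge d^2/2$.

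\emph{Upper bound.} Put $v=1-\nu$. The Dirichlet operator $-\frac v2\frac{d^2}{dx^2}+\theta x$ on $(0,\infty)$ has least eigenvalue $\kappa_0v^{1/3}\theta^{2/3}$. Let $\psi$ be its normalized positive eigenfunction. The diffusion with variance $v$ and drift $v\psi'/\psi$ stays positive and has stationary density $\psi^2$ \cite{FS,ISV}. Let $\mu$ be the law of its stationary version at times $0,\dots,K$. Girsanov's theorem and data processing give $D(G_\mu\|G)\le K\frac v2\int\psi'^2$. Also $\E b_j=\int x\psi^2$, and adding a zero at each end costs $O(1)$. Thus $f(\theta)\le\frac v2\int\psi'^2+\theta\int x\psi^2=\kappa_0v^{1/3}\theta^{2/3}$.

\emph{High SNR.} Cut a long path into stretches of $K$ steps. On one stretch let $s_0=0,s_1,\dots,s_K$ be the partial sums of the observations, and let $\mathsf A=\sum_{j=1}^K(\max_is_i-s_j)$. Here $s_j$ is $b_0-b_j$ plus a Gaussian walk with step variance $\nu$. Since $b\ge0$, Doob's inequality gives $\E\mathsf A\le\E\sum_{j=1}^Kb_j+4K^{3/2}\sqrt\nu$. Taking $h=-\theta\mathsf A$ yields
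\[
Kf(\theta)\ge-\ln\E_Ge^{-\theta\mathsf A}-4\theta K^{3/2}\sqrt\nu .
\]
Fix $T>2$, put $\theta=(T/K)^{3/2}$, and let $K\to\infty$. Let $\mathsf B$ be standard Brownian motion and $\mathsf H$ the operator above with $v=\theta=1$. By Donsker's theorem, symmetry and the Feynman--Kac formula, $\E_Ge^{-\theta\mathsf A}$ tends to
\[
\E e^{-\int_0^T(\mathsf B-\min\mathsf B)}=T\int_0^\infty\E\big[e^{-\int_0^T(x+\mathsf B)};\,x+\min\mathsf B>0\big]dx=T\langle1,e^{-T\mathsf H}1\rangle .
\]
This is at most $cTe^{-\kappa_0T}$, because $e^{-\mathsf H}1\in L^2$. Hence $\kappa\ge\kappa_0-T^{-1}\ln(cT)-4\sqrt{\nu T}$. Let $\eta\to\infty$, so that $\nu\to0$, and then let $T\to\infty$. \hfill\IEEEQED

\subsection*{C. Proof of Theorem \ref{thm:latency}: Notation}
Put $u_t=(t-k/C)/\sigma$, $p_n=\phi(u_n)/\sigma$ and $\gamma=6\ln k$. Let $[n_-,n_+]$ be the set of integers with $|u_n|\le\ln k$. Sums over $n$ run over this set unless stated otherwise. Comparison with an integral gives
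\begin{equation}\label{eq:mean}
n_-+\sum_n\Phi\Big(-u_n-\frac y{C\sigma}\Big)=\frac{k-y}C+O(1)\qquad(|y|\le k^{1/3}).
\end{equation}
Let $\pi(n)$ be the last decoding time not exceeding $n$, and let $w_n=n-\pi(n)$.

Given $\theta$ and $A$, the \emph{window} is $\Win=\{n:|u_n|\le A\}$. Define a local block length and a local unit of energy by
\[
L(t)=\Big(\frac{\sqrt2\,\theta\sigma\,\Ph(u_t)}{\phi(u_t)}\Big)^{2/3},\qquad a(t)=(1+\eta)\sqrt{2L(t)} .
\]
They are chosen so that
\begin{equation}\label{eq:balance}
\lambda\,p_nL(n)a(n)=\theta\,\Ph(u_n).
\end{equation}
Let $t(r)$ solve $t'(r)=L(t(r))$ with $t(0)=\min\Win$. For an integer $K$ and an offset $r_0\in[0,K)$, the grid points are $t_j=\lfloor t(r_0+j)\rfloor$. \emph{Group} $s\ge0$ consists of $t_{sK},\dots,t_{sK+K}$. We keep only the groups contained in $\Win$, and write $\Ph_s$ for the value of $\Ph(u_t)$ at the end of group $s$.

We shall take $A$ either fixed or equal to $\frac12\sqrt{\ln k}$. In both cases $k^{1/4}\le L=O(k^{5/12})$ on $\Win$. Hence $L$, $a$, $\phi$ and $\Ph$ vary by a factor $1+o(1)$ over a group, and
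\begin{equation}\label{eq:count}
K\sum_s\Ph_s=(1+o(1))\,\theta^{-2/3}\Big(\frac\sigma2\Big)^{1/3}J_A,\qquad J_A=\int_{-A}^A\Ph^{1/3}\phi^{2/3}.
\end{equation}

\subsection*{D. Proof of Theorem \ref{thm:latency}: Converse}
Fix $\theta$, $A$ and a small $\delta>0$, and take $K,\omega,h$ from Lemma~\ref{lem:test}. Consider any code in which $\tau$ is a stopping time of $(U,W,Y^n)$. For the analysis, let the codeword continue through the channel after $\tau$. All estimates below are uniform in the code and in the transmitted codeword $x$. Put
\[
H=\sigma/\ln k,\qquad \hat w_n=\min\{w_n,H\},\qquad \hat B_n=\min\{B_{\pi(n)},H\}\ge0 .
\]

\emph{Step 1: an auxiliary output law.} Call a group regular if $w_{t_j}\le k^{1/4}$ at each of its grid points. This depends only on the decoding times and the offset. For a regular group $s$, let $\xi\in\mathbb R^K$ collect the statistics (F2) of its blocks $(\pi(t_{j-1}),\pi(t_j)]$, and put $h_s=h(\xi)-\ln\E_Qe^{h(\xi)}$. For other groups put $h_s=0$.

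Let $\Lambda_n$ be the sum of $h_s$ over the groups that end by time $n$. It is a function of $Y^{\pi(n)}$, and $\E_Qe^{\Lambda_n}=1$. Given $x$, it is a sum of $O(k^{1/6})$ independent bounded terms. By Hoeffding's inequality it is within $k^{1/8}$ of $\bar\Lambda_n=\E[\Lambda_n|x]$ outside a negligible event.

Let $e_n=(\hat B_n+\delta\hat w_n)/a(n)$. Every group satisfies
\begin{equation}\label{eq:group}
\E[h_s|x]+\sum_{j=0}^K\omega_j\,e_{t_{sK+j}}\ge K(f(\theta)-\delta)-o(1).
\end{equation}
Since $h_s$ is bounded, this is clear if one of these $e_n$ exceeds a large constant. That covers irregular groups, because $a=O(k^{1/6})$. In the remaining case the blocks have lengths $(1+o(1))L$, and the reserves at their ends, divided by $a$, form a bounded path $b\ge0$. By (F2), the law of $\xi$ is within $o(1)$ of $G_b$ in total variation, and $\E_Qe^{h(\xi)}\to1$. Lemma~\ref{lem:test} then gives \eqref{eq:group}.

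Multiply \eqref{eq:group} by $\Ph_s$, sum over $s$, and average over a uniform offset $r_0$. The first terms sum to $\sum_np_n\bar\Lambda_n+o(k^{1/6})$. For each $j$, the points $t_{sK+j}$ hit a given $n\in\Win$ with probability at most $(1+o(1))/(KL(n))$. With $\vartheta=\sum_j\omega_j/(\theta K)<1$, equations \eqref{eq:balance} and \eqref{eq:count} give
\begin{equation}\label{eq:trade}
\E_{r_0}\sum_np_n\bar\Lambda_n+(\vartheta+o(1))\lambda\sum_{n\in\Win}p_n(\hat B_n+\delta\hat w_n)\ge\frac{f(\theta)-\delta-o(1)}{\theta^{2/3}}J_A\Big(\frac\sigma2\Big)^{1/3}.
\end{equation}

\emph{Step 2: waiting for a decoding time.} Suppose $m<\infty$. Cut $\Win$ at the decoding times and at $O(\ln k)$ further points, so that the pieces have lengths $\ell_i\le H$. There are at most $(1+o(1))m$ pieces. On each, $p_n$ is constant up to a factor $1+o(1)$, and the $\hat w_n$ sum to at least $\ell_i(\ell_i-1)/2$. The Cauchy--Schwarz inequality gives
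\begin{equation}\label{eq:wait}
\sum_{n\in\Win}p_n\hat w_n\ge(1-o(1))\frac\sigma{2m}\Big(\int_{-A}^A\sqrt\phi\Big)^2-1 .
\end{equation}
This is trivial for $m=\infty$. Note that $(\int_{\mathbb R}\sqrt\phi)^2=2\sqrt{2\pi}$.

\emph{Step 3: a lower bound on $\tau$.} If decoding is correct and $\tau\le n$, then $W$ lies in the list $\{g_t(U,Y^t):t\le\pi(n)\}$. If the outputs had law $e^{\Lambda_n}Q$, independently of $(U,W)$, this would have probability at most $(n+1)/M$. Changing measure gives
\[
\Pr\big(\text{correct},\ \tau\le n,\ i_{\pi(n)}-\Lambda_n<k-\gamma\big)\le(n+1)e^{-\gamma}.
\]
Also $\Lambda_{n_-}=0$, and the event $i_{\pi(n_-)}\ge k-\gamma$ is negligible by (F1). Outside an event of probability $O(k^{-4})$, correct decoding therefore implies
\begin{equation}\label{eq:T}
\tau\ge T:=n_-+\#\{n\in[n_-,n_+]:\ i_{\pi(n)}-\Lambda_n<k-\gamma\}.
\end{equation}

\emph{Step 4: the conditional mean of $T$.} Put $n_0=\lceil\sqrt k\ln^2k\rceil$, $\mathcal F=\sigma(U,W,Y^{\pi(n_0)})$ and $S_*=S_{\pi(n_0)}$. The event $|S_*|>k^{1/3}$ is negligible. Off this event, for $n\in[n_-,n_+]$ and $|z|\le k^{1/3}$,
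\begin{equation}\label{eq:BE}
\Pr(i_{\pi(n)}<k+z\mid\mathcal F)\ge\Phi\Big(-u_n+\frac{z+Cw_n+\lambda B_{\pi(n)}-S_*}{C\sigma}\Big)-O(k^{-1/2}\ln^2k).
\end{equation}
If $Cw_n+\lambda B_{\pi(n)}\le n_0$, this is the normal approximation in (F1). Otherwise the tail bound in (F1) shows that the left side is $1-O(k^{-1})$.

Given $x$, the variables $\Lambda_n$ are independent of $\mathcal F$. Apply \eqref{eq:BE} with $z=\bar\Lambda_n-k^{1/8}-\gamma$. Decrease $Cw_n+\lambda B_{\pi(n)}$ to $C\hat w_n+\lambda\hat B_n$ on $\Win$, and to zero elsewhere. Between $-u_n-S_*/(C\sigma)$ and the resulting argument, the derivative of $\Phi$ is $(1+o(1))\phi(u_n)$. Summing over $n$ and using \eqref{eq:mean},
\[
C\,\E[T|\mathcal F]\ge k-S_*+\sum_np_n\bar\Lambda_n+(1-o(1))\sum_{n\in\Win}p_n(C\hat w_n+\lambda\hat B_n)-o(k^{1/6}).
\]
From now on expectations include the independent offset $r_0$. By \eqref{eq:trade} and \eqref{eq:wait}, $C\,\E[T|\mathcal F]\ge k-S_*+\Delta'$, where $\Delta'$ is deterministic and
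\[
\Delta'=\frac{f(\theta)-\delta-o(1)}{\theta^{2/3}}J_A\Big(\frac\sigma2\Big)^{1/3}+(C-\lambda\delta-o(1))\frac\sigma{2m}\Big(\int_{-A}^A\sqrt\phi\Big)^2 .
\]
Suitable $\theta$, $\delta$ and $A$ make $\liminf\Delta'/\Delta$ as close to $1$ as we wish. In particular we may assume $\Delta'\ge1$.

\emph{Step 5: early stopping.} Let $\mathcal A=\{\tau>n_0\}$, which belongs to $\mathcal F$. Since $T\le k/C+n_0$, an error on $\mathcal A$ implies $\tau+k/C\ge T$. By \eqref{eq:T}, correct decoding on $\mathcal A^c$ has probability $O(k^{-4})$. Hence
\begin{align*}
C\,\E\tau+kP_e&\ge C\,\E[T;\mathcal A]+\E[C\tau+k;\mathcal A^c]-O(k^{-3})\\
&\ge k+\Delta'\Pr(\mathcal A)-\E[S_*;\mathcal A]+\E[C\tau;\mathcal A^c]-O(k^{-3}).
\end{align*}
Both $S_n$ and $e^{-i_n}$ are martingales. Optional stopping at $\min\{\tau,\pi(n_0)\}$, together with $B_\tau\ge0$, gives
\[
-\E[S_*;\mathcal A]+\E[C\tau;\mathcal A^c]=\E[C\tau+S_\tau;\mathcal A^c]\ge\E[i_\tau;\mathcal A^c]\ge\E[1-e^{-i_\tau};\mathcal A^c]\ge-\Pr(\mathcal A).
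\]
Since $\Pr(\mathcal A)\ge1-P_e-O(k^{-4})$, we conclude that
\[
C\,\E\tau\ge(1-P_e)(k+\Delta'-1)-O(k^{-3}).
\]
This proves the converse for $L_{\mathrm T}\le L_{\mathrm R}$. It also proves it for $L_0$, where $\E\tau\ge1$ lets us absorb the last term into $\E\tau$ before dividing by $1-P_e$. \hfill\IEEEQED

\subsection*{E. Proof of Theorem \ref{thm:latency}: Achievability}
The infimum \eqref{eq:FK} is unchanged if $\mu$ must have compact support. Indeed, replace the path by the zero path on the event that $\sum_j b_j$ exceeds a large level, and let $p$ be the probability of that event. The divergence grows by at most $pKD_0$ plus the binary entropy of $p$, which tends to zero.

Fix small $\theta,\delta>0$. Choose $K\ge1/\delta$ and a compactly supported $\mu$ with $b_0=b_K=0$ such that
\begin{equation}\label{eq:mu}
D_\mu+\theta\,\E_\mu\sum_jb_j\le K(f(\theta)+\delta),\qquad D_\mu:=D(G_\mu\|G).
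\end{equation}
Put $\varrho=\theta^{-1/6}$ and $\chi=-\ln(1-3e^{-2\varrho^2})$. Use the grid with $A=\frac12\sqrt{\ln k}$ and $r_0=0$, and let $t_*$ be the end of its last group. There are $O(k^{1/6}\ln k)$ groups. We may assume $m\le k$.

\emph{Step 1: the ensemble.} Codewords have length $n_+$ and are drawn independently as follows. Draw an independent path from $\mu$ for each group, and concatenate the paths. Prescribe the reserves
\[
B_{t_j}=(b_j+\varrho)\,a(t_j),\qquad B_{n_+}=B_{t_*}.
\]
This fixes the energy of the initial block $(0,t_0]$, of each grid block $(t_{j-1},t_j]$, and of the final block $(t_*,n_+]$. Given these energies, draw the blocks independently and uniformly from their spheres, subject to the following conditions on the deviations $d_i$ of (F3).
\begin{itemize}
\item In the initial and final blocks, all $d_i\le0$. Each of these two conditions has probability at least $1/n_+$.
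\item In grid block $j$, all $|d_i|\le\varrho\min\{a(t_{j-1}),a(t_j)\}$. For large $k$ this has probability at least $e^{-\chi}$.
\end{itemize}
Then $B_n\ge0$ for all $n$. On $[t_0,t_*]$ we have $B_n=O(k^{5/24})$ and $\E B_n\le\bar B_n$, where $\bar B$ interpolates linearly between the values $(\E b_j+2\varrho)a(t_j)$. The slope of $\bar B$ is $O(L^{-1/2})=o(1)$. The other points of $[n_-,n_+]$ are within $\sigma\ln k$ of $t_0$ or $t_*$. There the formula in (F3) and Chernoff's bound give $B_n=O(k^{1/4}\ln^2k)$ outside a negligible event.

\emph{Step 2: the output law.} Let $P$ be the output law of the ensemble. Let $P'$ be the output law when the energies are drawn in the same way but the conditions on the $d_i$ are omitted. Under $P'$, the initial block, the groups and the final block are independent. By Lemma~\ref{lem:sphere}, each has density relative to $Q$ bounded by a constant. Let $g_s$ be the logarithm of this density for group $s$. Account for the conditioning up to the end of the segment containing $n$, and integrate out the rest of that segment. This gives
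\[
\ln\frac{dP}{dQ}(Y^n)\le O(\ln k)+\sum_{s\text{ ending by }n}(g_s+\chi K).
\]

By spherical symmetry, $g_s$ is the log-ratio of the densities of the group's statistic $\xi\in\mathbb R^K$ under $P'$ and $Q$. By (F2) it converges to $g=\ln(dG_\mu/dG)$ on compact sets, uniformly in $s$. The law of $\xi$ depends only on the energies. So under $P$ too, these statistics are independent across groups and converge to $G_\mu$. The $g_s^+$ are uniformly bounded, and hence $\E g_s^+\to\E_{G_\mu}g^+\le D_\mu+1$. By Hoeffding's inequality, outside a negligible event,
\begin{equation}\label{eq:z}
\gamma+\ln\frac{dP}{dQ}(Y^n)\le z_n:=k^{1/8}+(D_\mu+2+\chi K)\,\#\{s\text{ ending by }n\}\quad\text{for all }n\le n_+ .
\end{equation}

\emph{Step 3: decoding times and decoder.} Place decoding times from $n_-$ to $n_+$, including both ends, with point density
\[
(1-\delta)\,m\sqrt{\phi(u)}\Big/\!\int\!\sqrt\phi\;+\;\sqrt m
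\]
in the variable $u$, and round them to integers. For large $k$ there are at most $m$ of them, and $w_n\le\sigma/\sqrt m+1=o(\sigma/\ln k)$. So $\phi$ and the point density vary by a factor $1+o(1)$ between neighbors, and
\begin{equation}\label{eq:wait2}
\sum_np_nw_n\le\frac{1+o(1)}{1-\delta}\,\frac{\sqrt{2\pi}\,\sigma}m+O(1).
\end{equation}
The receiver stops at the first decoding time at which some codeword has $\ln(dP_x/dP)\ge k+\gamma$, and it outputs that codeword. It stops at $n_+$ in any case. By Markov's inequality, the probability that some wrong codeword ever passes is at most $me^{-\gamma}$. Failure of the true codeword at $n_+$ is negligible by (F1) and \eqref{eq:z}. Thus $P_e=O(k^{-5})$.

\emph{Step 4: latency.} By \eqref{eq:z}, $\E\tau\le n_-+\sum_n\Pr(i_{\pi(n)}<k+z_n)+o(1)$. Condition on the codeword, apply (F1), and linearize $\Phi$ at $-u_n$. With \eqref{eq:mean} this gives
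\[
C\,\E\tau\le k+(1+o(1))\sum_np_n\big(Cw_n+\lambda\,\E B_{\pi(n)}+z_n\big)+O(\ln^3k).
\]
The $n$ for which $n$ or $\pi(n)$ lies outside $[t_0,t_*]$ have total weight $O(e^{-A^2/2})=O(k^{-1/8})$. Their reserves contribute $O(k^{1/8}\ln^2k)$. For the other $n$ we have $\E B_{\pi(n)}\le\bar B_n+o(1)w_n$. By \eqref{eq:balance}, the sum of $\lambda p_n\bar B_n$ over group $s$ is $\theta\Ph_s(\E_\mu\sum_jb_j+2\varrho K+o(1))$. The same group contributes $\Ph_s(D_\mu+2+\chi K+o(1))$ to $\sum_np_nz_n$. Now \eqref{eq:count}, \eqref{eq:mu} and \eqref{eq:wait2} give
\[
C\,\E\tau\le k+(1+o(1))\left[\frac{f(\theta)+3\delta+2\theta\varrho+\chi}{\theta^{2/3}}J\Big(\frac\sigma2\Big)^{1/3}+\frac{\sqrt{2\pi}\,C\sigma}{(1-\delta)m}\right].
\]
Here $f(\theta)\le\kappa\theta^{2/3}$, and $2\theta\varrho+\chi=o(\theta^{2/3})$ as $\theta\to0$. Taking $\delta=\theta$ arbitrarily small yields $C\,\E\tau\le k+(1+o(1))\Delta$.

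Finally, fix a codebook for which $\E\tau+k^{3/2}P_e$ is at most its ensemble average. It has $P_e=O(k^{-1/2})$, so for large $k$
\[
\frac{\E\tau+n_+P_e}{1-P_e}\le\E\tau+k^{3/2}P_e\le\frac{k+(1+o(1))\Delta}C .
\]
The left side bounds the latency of the zero-error scheme with this codebook. For $L_{\mathrm R}$, run the code with probability $(1-\epsilon)/(1-P_e)$ and otherwise stop at time zero. \hfill\IEEEQED

\subsection*{F. Proof of Theorem \ref{thm:error}}
We use the parametric form of $\Esp$; see \cite{Nak}. For $\alpha\in[\frac12,1]$, let $q>1$ solve $(q-1)(\alpha q+1-\alpha)=\alpha q\eta$. Put $v=q/(\alpha q+1-\alpha)$ and $\tilde P_x=\Nor(\alpha vx,v)$. The rate $R=\frac12\ln(q/v)$ runs from $R_{\rm cr}$ to $C$, and $E:=\Esp(R)=D(\tilde P_{\sqrt\eta}\|P_{\sqrt\eta})$. Rates in $[R_-,R_+]$ keep $\alpha$ in a compact subset of $(\frac12,1)$, so all constants below are uniform.

In this proof $Q=\Nor(0,q)$, and $i_n=\ln(dP_x/dQ)$ refers to this $Q$. For a single symbol, direct calculation gives $\alpha^2v^2\eta+v=q$ and
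\begin{equation}\label{eq:tilt}
P_x^\alpha Q^{1-\alpha}=\mathsf z\,e^{r(\eta-x^2)}\tilde P_x,\qquad\ln\mathsf z=-\alpha E-(1-\alpha)R,\qquad 2r\eta=\frac{(1-\alpha)(q-1)}q\in(0,1).
\end{equation}
The input $X\sim\Nor(0,\eta)$ to $\tilde P$ has output $Q$. Therefore
\begin{equation}\label{eq:bayes}
\E\big[e^{r(X^2-\eta)}P_X(y)^\alpha\big]=\mathsf z\,Q(y)^\alpha .
\end{equation}
If $\Psi\ge2$, let $K=\lfloor\Psi/2\rfloor$ and choose decoding times $N_1=t_0<\dots<t_K=N_m$ as evenly as possible. The gaps are of order $mI/\Psi\ge\Psi^2$.

\emph{Upper bound.} If $\Psi=m$ or $\Psi<2$, cut the codeword at every decoding time. Draw the $O(\Psi)$ blocks independently, a block of length $\ell$ being uniform on the sphere of energy $\ell\eta$, and put $w=0$.

Otherwise the gaps are $O(\Psi^2)$. Cut at the $t_j$ and draw the blocks in the same way, with two changes. The first block has energy $N_1\eta-w$, where $w$ is a large constant times $\Psi$. Each later block is conditioned on $\max_j|d_j|\le w$, which by (F3) has probability at least $1/2$. In both cases \eqref{eq:power} holds.

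Fix $n=N_i$ and the $\alpha$ belonging to the rate $k/n$. Gallager's bound \cite[Thm.~5.6.1]{Gallager}, valid for any input law and $\alpha\in[\frac12,1]$, is
\[
\E P_i\le M^{(1-\alpha)/\alpha}\int\big(\E P_X(y)^\alpha\big)^{1/\alpha}dy .
\]
The function $P_x(y)^\alpha$ is a multiple of a Gaussian density of variance $1/\alpha$. With $t=1-2r\eta$, the $\Nor(0,\eta)$ density times $e^{r(x^2-\eta)}$ equals $e^{(t-1-\ln t)/2}$ times the $\Nor(0,\eta/t)$ density. After rescaling, Lemma~\ref{lem:sphere} and \eqref{eq:bayes} thus give $\E P_X(y)^\alpha\le c\,\mathsf z^\ell Q(y)^\alpha$ for $X$ uniform on the sphere of energy $\ell\eta$.

For a sphere whose energy $\mathcal E$ is within $w$ of $\ell\eta$, the same holds with an extra factor $e^{O(w)}$. To see this, note that $e^{\alpha\mathcal E/2}\,\E P_X(y)^\alpha$ is nondecreasing in $\mathcal E$, and apply the lemma at energy $\ell\eta+w$.

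The prefix of a spherical block is a mixture of spheres. So the law of $X^n$ is at most $e^{O(\Psi)}$ times a mixture of products of $O(\Psi)$ spheres, of which at most two need the extra factor. Hence $\E P_i\le e^{O(\Psi)}M^{(1-\alpha)/\alpha}\mathsf z^{n/\alpha}=e^{O(\Psi)-nE}$. Some codebook has $\sum_iP_ie^{N_i\Esp(k/N_i)}\le me^{O(\Psi)}$, and $m=O(k)$.

\emph{A bound for subcodes.} Let $n\in\{N_i,N_i+1\}$, with $\alpha$ belonging to the rate $k/N_i$. Consider $M'$ codewords of length $n$, where $M/k^2\le M'\le M$. Suppose that each has $b\le B_n=O(k^{1/3})$ and $\tilde P_x(\Lambda<H)\le1/k$. Here $b,H=O(k^{1/3})$, and $\Lambda$ is a statistic with $\E_Qe^\Lambda\le1$. We claim that their error probability $P'$ satisfies
\begin{equation}\label{eq:sub}
\ln P'\ge-nE+\frac{rb+(1-\alpha)H}\alpha-O(\ln k).
\end{equation}
Let $y=O(k^{1/3})$ and $s=M'e^{-nE+y}$. Since the decoding regions are disjoint,
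\[
P'+e^{-nE+y}\ge\min_x\int\min\{P_x,\,se^\Lambda Q\}.
\]
On the set where $\Lambda\ge H$ and $|i_n-\ln s-H|\le c$, the integrand is at least $e^{-c}P_x^\alpha(se^HQ)^{1-\alpha}$. Under $\tilde P_x$, after a rotation, $i_n$ is an i.i.d.\ sum with mean $k-nE+O(k^{1/3})$ and variance of order $k$. For large $c$, the Berry--Esseen theorem gives this set $\tilde P_x$-probability at least $k^{-1/2}$. By \eqref{eq:tilt},
\[
P'+e^{-nE+y}\ge k^{-O(1)}\exp\big(-nE+rb+(1-\alpha)(y+H)\big).
\]
Take $y=(rb+(1-\alpha)H)/\alpha-c''\ln k$ with $c''$ large. The right side is then at least $2e^{-nE+y}$, which proves \eqref{eq:sub}. A code of size $M$ containing these codewords has error probability at least $P'/k^2$.

\emph{Lower bound.} Assume only that each $B_{N_i}$ has nonnegative codebook average. Put $w=\delta\Psi$, where $\delta$ is a small constant.

Suppose first that, for some $i$, a fraction at least $k^{-2}$ of the codewords have $B_{N_i}>w$. Append one symbol to each of them to bring its energy to $N_i\eta-w$. This cannot increase the optimal error probability. Then \eqref{eq:sub} with $b=w$ and $\Lambda=H=0$ gives the result.

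Otherwise each $B_{N_i}^+$ has average at most $w+1$, so each $|B_{N_i}|$ has average at most $2(w+1)$. If $\Psi$ is at most a constant times $\ln k$, apply \eqref{eq:sub} with $\Lambda=H=0$ to the codewords with $|B_{N_m}|\le8(w+1)$. So assume that $\Psi/\ln k$ exceeds a large constant. By Markov's inequality, at least half of the codewords satisfy
\[
|B_{N_m}|\le8(w+1),\qquad\sum_{j=0}^K|B_{t_j}|\le8(K+1)(w+1).
\]

Use the $\alpha$ of length $N_m$. For the block $(t_{j-1},t_j]$, of length $\ell$, let $\xi_j=(\|Y\|^2-\ell q)/(q\sqrt{2\ell})$. Under $Q$ it is asymptotically standard normal. Under $\tilde P_x$, with block energy $\ell\eta+\beta\sqrt\ell$ and $\beta$ bounded, it is asymptotically normal with mean $O(\beta)$ and variance $1-(1-v/q)^2<1$. So there are constants $d,\beta_0>0$ such that $\tilde\E_x\cos\xi_j\ge\E_Q\cos\xi_j+2d$ when $|\beta|\le\beta_0$.

For the selected codewords, the fraction of blocks with $|\beta|>\beta_0$ is $O(\delta+1/\Psi)$. If $\delta$ is small, the sum $\Sigma=\sum_j(\cos\xi_j-\E_Q\cos\xi_j)$ therefore has $\tilde\E_x\Sigma\ge dK$. Put $H=d^2K/8$ and $\Lambda=d\Sigma/2-H$. Hoeffding's bounds give $\E_Qe^\Lambda\le1$ and $\tilde P_x(\Lambda<H)\le e^{-H}\le1/k$. Apply \eqref{eq:sub} with $b=-8(w+1)$. For small $\delta$, the quantity $rb+(1-\alpha)H$ is at least a positive constant times $\Psi$. \hfill\IEEEQED

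\subsection*{G. Proof of Theorem \ref{thm:full}}
Let $Q$ and $i_n$ be as in \eqref{eq:info}, and put $k'=k+c_0\ln^2k$. Each message runs the following strategy with its own independent part of the common randomness. At a block boundary with deficit $d=k'-i_n>0$, it starts a block of length $\ell=\lceil d/(2C)+\ln^2k\rceil$. The block is uniform on the sphere of energy $\ell\eta$, conditioned on all $d_j\le0$ as in (F3). At the end of the block, the strategy aborts if the gain in $i_n$ is outside $[\ell C/2,3\ell C/2]$. Otherwise it succeeds and halts if $i_n\ge k'$.

Each block that does not abort reduces $d$ by at least $d/4+(C/2)\ln^2k$. So there are $O(\ln k)$ blocks, of total length at most some $n_1=O(k)$. A success overshoots $k'$ by $O(\ln^2k)$. The transmitter follows the strategy of the true message and sends zeros after it halts, so $B_n\ge0$ always. An abort of the true strategy is negligible by (F1). Since $B_n=0$ at block boundaries, optional stopping at its halting time $\tau_0$ gives $C\,\E\tau_0=\E i_{\tau_0}\le k+O(\ln^2k)$.

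The receiver simulates all the strategies on the received sequence and stops at the first success, or at $n_1$. To bound the error, continue the outputs after $\tau_0$ with law $Q$. There are $e^{O(\ln^2k)}$ possible sequences of block lengths. For each, (F3) and Lemma~\ref{lem:sphere} bound its contribution to the output density by $Q$ times a factor $O(k)$ per block. So the output law is at most $e^{O(\ln^2k)}Q$, with a constant independent of $c_0$ for large $k$.

Under $Q$, the process $e^{i_n}$ of a wrong message is a nonnegative martingale of mean one. It reaches $e^{k'}$ with probability at most $e^{-k'}$. A union bound makes the error negligible when $c_0$ is large. Finally, run this code with probability $(1-\epsilon)/(1-P_e)$ and otherwise stop at time zero. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{CSW}
T.-Y. Chen, N.~Seshadri, and R.~D. Wesel, ``A sphere-packing analysis of incremental redundancy with feedback,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2011.

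\bibitem{WCW}
A.~R. Williamson, T.-Y. Chen, and R.~D. Wesel, ``A rate-compatible sphere-packing analysis of feedback coding with limited retransmissions,'' in \emph{Proc. IEEE ISIT}, 2012, arXiv:1202.1458.

\bibitem{CWSW}
T.-Y. Chen, A.~R. Williamson, N.~Seshadri, and R.~D. Wesel, ``Feedback communication systems with limitations on incremental redundancy,'' arXiv:1309.0707, 2013.

\bibitem{CDW}
T.-Y. Chen, D.~Divsalar, and R.~D. Wesel, ``Chernoff bounds for analysis of rate-compatible sphere-packing with numerous transmissions,'' arXiv:1205.4266, 2012.

\bibitem{ETW}
U.~Erez, M.~D. Trott, and G.~W. Wornell, ``Rateless coding for Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\bibitem{Huang}
P.~Huang, Y.~Liu, X.~Zhang, P.~H. Siegel, and E.~F. Haratsch, ``Syndrome-coupled rate-compatible error-correcting codes,'' arXiv:1705.06847, 2017.

\bibitem{PPV11}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

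\bibitem{Yavas26}
R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{TT}
L.~V. Truong and V.~Y.~F. Tan, ``On Gaussian MACs with variable-length feedback and non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{YKE}
R.~C. Yavas, V.~Kostina, and M.~Effros, ``Variable-length feedback codes with several decoding times for the Gaussian channel,'' in \emph{Proc. IEEE ISIT}, 2021, arXiv:2103.09373.

\bibitem{FS}
P.~L. Ferrari and H.~Spohn, ``Constrained Brownian motion: Fluctuations away from circular and parabolic barriers,'' \emph{Ann. Probab.}, vol.~33, no.~4, 2005.

\bibitem{ISV}
D.~Ioffe, S.~Shlosman, and Y.~Velenik, ``An invariance principle to Ferrari--Spohn diffusions,'' \emph{Commun. Math. Phys.}, vol.~336, 2015.

\bibitem{JA}
V.~Jog and V.~Anantharam, ``A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint,'' arXiv:1504.05182, 2015.

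\bibitem{PPV10}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

\bibitem{GN}
R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, 1998.

\bibitem{VRDW}
K.~Vakilinia, S.~V.~S. Ranganathan, D.~Divsalar, and R.~D. Wesel, ``Optimizing transmission lengths for limited feedback with nonbinary LDPC examples,'' \emph{IEEE Trans. Commun.}, vol.~64, no.~6, 2016.

\bibitem{Shannon59}
C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{ML}
E.~MolavianJazi and J.~N. Laneman, ``A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.

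\bibitem{Nak}
B.~Nakibo\u{g}lu, ``The sphere packing bound for memoryless channels,'' \emph{Probl. Inf. Transm.}, vol.~56, no.~3, 2020.

\end{thebibliography}
\end{document}
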